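\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SBM}{\mathsf{SBM}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hN}{\hat{\mathbf{N}}}

\title{A Short Proof of Weak Recovery for\\ Multi-View Stochastic Block Models}
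\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-view stochastic block model, $k$ hidden communities are observed through several sparse graphs, each of which sees only a random split of the communities into two sides. Cohen-Addad, d'Orsi, Lattanzi and Nasser proved that $O(\log k)$ views above the Kesten--Stigum threshold suffice for weak recovery in polynomial time. Their proof builds on community detection under adversarial node corruptions. We give a short proof from first principles, whose core is one second moment computation that is valid however unbalanced a view is. The proof also makes the constant in the theorem explicit, and it applies to any number of communities of any sizes.
\end{abstract}

\section{Introduction}

Several networks on the same vertices can together determine a clustering that none of them determines alone. \citet{CDLN24} studied a model of this situation in which each network carries one noisy bit about the community of each vertex. Their main theorem says that a logarithmic number of networks is enough, even if each of them is barely informative.

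Their proof, which is the only one we know of, has two parts. The first constructs a pair-wise estimator for a single view. A nearly balanced view is coupled to a corrupted balanced one and passed to a symmetrized version of the node-robust algorithm of \citet{DDHS23}. That algorithm rests in turn on sum-of-squares programming and on the analyses of \citet{MS16} and \citet{DDNS22}. An unbalanced view is passed to a second estimator based on degrees, and a statistical test chooses between the two. The second part turns the estimates into a nearest-neighbor graph and clusters the rows of its adjacency matrix.

Here one explicit statistic handles all views, and the rounding step sends each vertex to the first vertex it appears to match. We assume no result about block models, not even weak recovery for a single balanced graph. The only probabilistic tools are the inequalities of Markov, Chebyshev and Cauchy--Schwarz.

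\paragraph{Model}
For $x\in\{\pm1\}^n$, let $\SBM_{d,\eps}(x)$ be the random graph on $[n]$ in which the pairs $uv$ are edges independently, with probability
\[
p=\Big(1+\frac\eps2\Big)\frac dn\quad\text{if }x_u=x_v,\qquad\qquad q=\Big(1-\frac\eps2\Big)\frac dn\quad\text{if }x_u\ne x_v .
\]
The parameters $d,\eps>0$ may be any numbers for which $p,q\in[0,1]$. For uniformly random $x$, efficient weak recovery is possible above the Kesten--Stigum threshold, that is, when $d\eps^2/4>1$ \citep{Mas14,MNS18}.

\begin{model}[Multi-view stochastic block model, \citealp{CDLN24}]\label{model}
Let $k\ge2$ and $\cT=((d_\ell,\eps_\ell))_{\ell\in[t]}$. Choose labels $\bz\in[k]^n$ and maps $\mathbf f_1,\dots,\mathbf f_t:[k]\to\{\pm1\}$ uniformly and independently. Given these, sample independent graphs $\bG_\ell\sim\SBM_{d_\ell,\eps_\ell}(\mathbf f_\ell(\bz))$, where $\mathbf f_\ell$ acts entry by entry. An algorithm receives $k$, $\cT$ and $\bG_1,\dots,\bG_t$.
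\end{model}

An estimate $\hat z$ is scored by its agreement $R(\hat z,z)=\max_\pi\frac1n\sum_i\ind{\hat z_i=\pi(z_i)}$, where $\pi$ ranges over the permutations of $[k]$. \emph{Weak recovery} asks for $R\ge 1/k+\Omega(1)$ with probability $1-o_t(1)$. \emph{Exact recovery} asks for $R=1$ with probability tending to $1$ as $n$ grows.

\subsection{Results}

\paragraph{Weak recovery}
Define the distance of a view from the threshold, and the average distance, by
\[
\gamma_\ell=1-\frac{4}{d_\ell\eps_\ell^2},\qquad C_\cT=\frac1t\sum_{\ell\in[t]}\gamma_\ell .
\]
Let $c=1/80000$; we have not optimized this constant. The following is Theorem~1.2 of \citet{CDLN24} in a quantitative form.

\begin{theorem}[Weak recovery]\label{thm:main}
In Model~\ref{model}, suppose that $d_\ell\eps_\ell^2/4>1$ for all $\ell$ and that $n\ge n_0(C_\cT)$. There is a randomized algorithm with running time $t\cdot n^{O(1/C_\cT)}$ whose output $\hat\bz$ has the following property. If $t\ge 6\ln k/(c\,C_\cT^2)$ and $\eta=\exp(-c\,C_\cT^2\,t/3)$, then with probability at least $1-\eta$,
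\[
R(\hat\bz,\bz)\ \ge\ 1-\eta\ \ge\ \frac1k+\frac14 .
\]
This holds even conditionally on $\bz=z$, for every $z\in[k]^n$.
\end{theorem}

The original proof assumes $k\le n^{1-\Omega(1)}$ and uses that the communities have nearly equal sizes. Neither is needed here. Both proofs take $n$ large, and Remark~\ref{rem:small} removes this condition at the price of a smaller constant.

\paragraph{Exact recovery}
The exact recovery result of \citet[Corollary~1.4]{CDLN24} follows from the same bound.

\begin{corollary}[Exact recovery]\label{cor:exact}
If $t\ge 6\ln n/(c\,C_\cT^2)$, the algorithm of Theorem~\ref{thm:main} achieves $R(\hat\bz,\bz)=1$ with probability at least $1-2n^{-4}$.
\end{corollary}

\section*{Organization}
Section~\ref{sec:tech} explains the ideas and where they come from. Section~\ref{sec:single} analyzes one view. Section~\ref{sec:alg} combines the views and proves both results, and Section~\ref{sec:conc} lists two questions. Appendix~\ref{sec:deferred} proves two routine facts about computing the statistic.

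\section*{Notation}
Boldface symbols are random, and $\ind{\cdot}$ is the indicator of a condition. The function $\psi(y)=\max\{-1,\min\{y,1\}\}$ clips its argument to $[-1,1]$. Paths and walks live in the complete graph on $[n]$, so their edges need not be edges of an observed graph. Each $o(1)$ tends to zero as $n\to\infty$, at a rate that depends only on $\gamma_0$ in Section~\ref{sec:single} and the appendix, and only on $C_\cT$ in Section~\ref{sec:alg}. The phrase ``$n$ large'' is uniform in the same sense.

\section{Techniques}\label{sec:tech}

This section is motivation, and the proofs do not depend on it.

\paragraph{Centering at $q$}
A standard way to compare two vertices is to sum, over all paths of logarithmic length between them, the product of the centered adjacency entries along the path. Usually the entries are centered at $d/n$. The sides of a view, however, need not have equal sizes: for $k=3$ the most even split is about $1:2$. With the usual centering, imbalance raises the variance at each step and leaves the signal unchanged, so near the threshold the second moment bound breaks down.

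We center at $q$ instead. A path then has nonzero mean only if it stays within one side. Let $N\ge n/2$ be the size of the larger side. Each step within that side multiplies the mean by about $N(p-q)$, while each step multiplies the noise variance by at most $N(p+q)$. The ratio that matters is
\[
\frac{(N(p-q))^2}{N(p+q)}=\frac{2N}{n}\cdot\frac{d\eps^2}{4}>1 .
\]
The balanced case is now the worst case. This removes the need for robustness and for a case distinction.

\paragraph{From similarities to distances}
The normalized path sum $\bS_{ij}$ may fail to notice two vertices that both lie on the smaller side. We therefore use the ``squared distance'' $\bS_{ii}+\bS_{jj}-2\bS_{ij}$. Its mean is zero for two vertices on the same side. For two vertices on different sides it is at least about $1$, because one of them lies on the larger side. Since a view separates two given communities with probability $1/2$, we can compare this statistic with the fixed threshold $1/4$.

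\paragraph{Rounding by first match}
Combining the views gives a test for $z_i=z_j$ with error probability $\delta=e^{-\Omega(t)}$. A typical vertex that scans the vertices in random order meets its own community within about $k$ steps. Only these tests need to be right, so $\delta\ll1/k$ suffices.

\begin{remark}[Connection with earlier work]
Path statistics at the Kesten--Stigum threshold go back to \citet{Mas14} and \citet{MNS18}. Section~\ref{sec:single} is closest to \citet{HS17}, who bound the second moment of self-avoiding walk sums for random labels and evaluate them by the color coding of \citet{AYZ95}. Centering at $q$ appears in \citet{CGV25}, who count paths and other motifs in denser graphs with at least $\sqrt n$ uniformly assigned communities. What we add is the observation that this centering works all the way down to the threshold for every fixed two-sided labeling. Comparing vertices through a squared distance is familiar from the sphere comparison of \citet{AS15}. The clipping argument in Lemma~\ref{lem:test} is a version of the one by \citet{Cat12}, and the rounding is a relative of the random pivoting of \citet{ACN08}.
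\end{remark}

\section{Pair-wise estimation for vanilla SBMs}\label{sec:single}

All that we need to know about a single view is contained in the next statement.

\begin{theorem}[Pair-wise estimator for arbitrary labels]\label{thm:pair}
Let $\gamma=1-4/(d\eps^2)\ge\gamma_0>0$ and let $n$ be large. There is a randomized algorithm with running time $n^{O(1/\gamma_0)}$ that takes $d,\eps$, a graph and vertices $i\ne j$, and returns a number $\hat\bW$ with the following property. For every $x\in\{\pm1\}^n$, on input $\bG\sim\SBM_{d,\eps}(x)$, there is a random variable $\bW$ such that $|\hat\bW-\bW|\le o(1)$ with probability $1-o(1)$, and
\[
\E\bW=0\ \text{ if }x_i=x_j,\qquad \E\bW\ge1-o(1)\ \text{ if }x_i\ne x_j,\qquad \E\bW^2\le(17/\gamma)^2 .
\]
\end{theorem}

Fix $x,i,j$, and let $N\ge n/2$ be the size of the larger side of $x$. For each pair $uv$ put
\[
\bY_{uv}=\frac{\ind{uv\in\bG}-q}{p-q}=\ind{x_u=x_v}+\bm\xi_{uv}.
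\]
The variables $\bm\xi_{uv}$ are independent and have mean zero. Their variances satisfy $\sigma_{uv}\le\bbP(uv\in\bG)/(p-q)^2$. Both sides have at most $N$ vertices, so for every $u$,
\begin{equation}\label{eq:row}
\sum_{v\ne u}\sigma_{uv}\le\frac{N(p+q)}{(p-q)^2}=\frac{2Nn}{d\eps^2}\le(1-\gamma)N^2 .
\end{equation}

Let $r=\lceil 2\ln n/\gamma\rceil\ge 2$. For $a,b\in\{i,j\}$, an \emph{$ab$-walk} is a sequence $P=(a,v_1,\dots,v_r,b)$ whose inner vertices $v_1,\dots,v_r$ are distinct and lie outside $\{i,j\}$. Its $r+1$ edges are distinct, also when $a=b$. Define
\[
\bY_P=\prod_{e\in P}\bY_e,\qquad \bS_{ab}=N^{-r}\sum_{ab\text{-walks }P}\bY_P .
\]

\begin{lemma}[Moments of the walk sums]\label{lem:moments}
The mean of $\bS_{ii}+\bS_{jj}-2\bS_{ij}$ is $0$ if $x_i=x_j$, and at least $1-o(1)$ otherwise. For $n$ large, $\E\bS_{ab}^2\le9/\gamma^2$ for all $a,b\in\{i,j\}$.
\end{lemma}

\begin{proof}
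The number $N^r\,\E\bS_{ab}$ counts the $ab$-walks that stay within one side. If $x_i=x_j$, the three counts are equal. If $x_i\neq x_j$, say with $i$ on a side of size $N$, then $\E\bS_{ij}=0$, $\E\bS_{jj}\ge0$ and $\E\bS_{ii}=\prod_{m=1}^r(1-m/N)\ge1-r^2/N$.

For the second moment, expand each $\bY_P$ in the variables $\bm\xi_e$:
\[
\bS_{ab}=\sum_Fc_F\prod_{e\in F}\bm\xi_e .
\]
Here $F$ ranges over the edge sets contained in some $ab$-walk, and $N^rc_F$ counts the $ab$-walks that contain $F$ and whose other edges each join two vertices on the same side. The products for different $F$ are orthogonal, so
\begin{equation}\label{eq:parseval}
\E\bS_{ab}^2=\sum_F\big(c_FN^{|F|}\big)^2\,w(F),\qquad\text{where}\quad w(F)=\prod_{e\in F}\frac{\sigma_e}{N^2}.
\end{equation}
By \eqref{eq:row}, the walks with $h$ edges from a given vertex have total $w$-weight at most $(1-\gamma)^h$. Hence the paths from a given vertex, including the empty one, have total weight at most $1/\gamma$, and all paths together have total weight at most $n/\gamma$.

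\emph{Whole walks.} If $|F|=r+1$, at most two $ab$-walks contain $F$, so $c_FN^{|F|}\le2N$. These sets contribute at most $4N^2(1-\gamma)^{r+1}\le4n^2e^{-\gamma r}\le4$ to \eqref{eq:parseval}.

\emph{Proper subsets.} If $|F|\le r$, then $F$ consists of two end paths, attached to $a$ and $b$ and possibly empty, and of $s\ge0$ nonempty middle paths, which are the components of $F$ that avoid $a$ and $b$. It covers exactly $|F|+s$ inner vertices. Every walk counted by $c_F$ arises from the following choices.
\begin{itemize}
\item Decide which end path comes first. There are at most $2$ options, and only one if $a\ne b$.
\item Choose the position and direction of each middle path. There are at most $(2r)^s$ options.
\item Fill the other $r-|F|-s$ positions from left to right. The edge entering such a position is not in $F$, so the new vertex is on the side of its predecessor. There are at most $N$ options each time.
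\end{itemize}
Thus $c_FN^{|F|}\le2(2r/N)^s\le2(4r/n)^s$. The sets with $s$ middle paths have total weight at most $\gamma^{-2}(n/\gamma)^s$. For $n$ large, the proper subsets therefore contribute at most
\[
\frac4{\gamma^2}\sum_{s\ge0}\Big(\frac{16r^2}{\gamma n}\Big)^s\le\frac5{\gamma^2}.
\]
Altogether $\E\bS_{ab}^2\le4+5/\gamma^2\le9/\gamma^2$.
\end{proof}

To obtain an algorithm we must evaluate the sum quickly and supply the unknown scale $N^r$. Color coding does the first, and counting the edges of $\bG$ does the second. Both facts are proved in Appendix~\ref{sec:deferred}.

\begin{fact}[Color coding]\label{fact:color}
There are random variables $\tilde\bS_{ab}$ with $\E\tilde\bS_{ab}=\E\bS_{ab}$ and $\E\tilde\bS_{ab}^2\le2\,\E\bS_{ab}^2$ such that $N^r\tilde\bS_{ab}$ can be computed in time $n^{O(1/\gamma)}$ without knowing $x$ or $N$.
\end{fact}

\begin{fact}[Size of the larger side]\label{fact:size}
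From the number of edges of $\bG$ one can compute $\hN\ge n/2$ such that $(N/\hN)^r=1\pm o(1)$ with probability $1-o(1)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $\bW=\tilde\bS_{ii}+\tilde\bS_{jj}-2\tilde\bS_{ij}$ and return $\hat\bW=(N^r\bW)/\hN^r$. Lemma~\ref{lem:moments} and Fact~\ref{fact:color} give the mean of $\bW$, and by the triangle inequality $(\E\bW^2)^{1/2}\le4\sqrt{18}/\gamma\le17/\gamma$. In particular $\bW$ is bounded in probability. By Fact~\ref{fact:size}, $\hat\bW-\bW=((N/\hN)^r-1)\bW$ is then $o(1)$ with probability $1-o(1)$.
\end{proof}

\section{The algorithm}\label{sec:alg}

We use only the views in $L=\{\ell:\gamma_\ell\ge C_\cT/2\}$, so that Theorem~\ref{thm:pair} applies with $\gamma_0=C_\cT/2$. Little is lost, because by Cauchy--Schwarz
\begin{equation}\label{eq:views}
\sum_{\ell\in L}\gamma_\ell^2\ \ge\ \sum_{\ell\in[t]}\gamma_\ell^2-\frac{tC_\cT^2}{4}\ \ge\ \frac34\,tC_\cT^2 .
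\end{equation}
View $\ell$ receives the weight $\lambda_\ell=\gamma_\ell^2/3000$.

\begin{algo}[First-match clustering]\label{alg}
\textbf{Input:} $k,\cT,\bG_1,\dots,\bG_t$. \textbf{Output:} $\hat\bz\in[k]^n$.
\begin{enumerate}
\item For each pair $i\ne j$ and each $\ell\in L$, compute $\hat\bW_\ell$ from $(\bG_\ell,i,j)$ by Theorem~\ref{thm:pair}, with fresh randomness. Say that $i$ and $j$ \emph{match} if
\[
\sum_{\ell\in L}\psi\big(\lambda_\ell(\hat\bW_\ell-\tfrac14)\big)\le0 .
\]
Every vertex also matches itself.
\item Order the vertices uniformly at random. The \emph{leader} of $i$ is the first vertex that matches $i$.
\item Group the vertices by their leader. Give distinct labels to the $k$ largest groups, or to all groups if there are fewer. Label any remaining vertices arbitrarily.
\end{enumerate}
\end{algo}

\begin{remark}[Running time]
The at most $tn^2$ calls to the estimator dominate, and take time $t\cdot n^{O(1/C_\cT)}$.
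\end{remark}

For the rest of the section we condition on $\bz=z$, for an arbitrary $z\in[k]^n$. The pairs $(\mathbf f_\ell,\bG_\ell)$ are then independent.

\paragraph{Testing a pair}
Call a pair $i,j$ \emph{misjudged} if it matches although $z_i\ne z_j$, or fails to match although $z_i=z_j$.

\begin{lemma}[Error of the test]\label{lem:test}
For $n$ large, each pair is misjudged with probability at most $\delta=\exp(-c\,C_\cT^2\,t)$.
\end{lemma}

\begin{proof}
Fix $i\neq j$. Let $\theta=1$ if $z_i=z_j$ and $\theta=-1$ otherwise. Let $\bW_\ell$ be given by Theorem~\ref{thm:pair} for $x=\mathbf f_\ell(z)$, and put $\bU_\ell=\theta(\bW_\ell-\frac14)$ and $\hat\bU_\ell=\theta(\hat\bW_\ell-\frac14)$.

If $z_i=z_j$, then $\E\bW_\ell=0$. Otherwise $\mathbf f_\ell$ separates $z_i$ from $z_j$ with probability $\frac12$, so $\E\bW_\ell\ge\frac12-o(1)$. In both cases
\[
\E\bU_\ell\le-\tfrac15,\qquad \E\bU_\ell^2\le\big(17/\gamma_\ell+\tfrac14\big)^2\le300/\gamma_\ell^2 .
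\]
We have $e^{\psi(y)}\le1+y+y^2$ for all real $y$. This is standard on $[-1,1]$, and the right side only grows as $y$ moves away from that interval. Hence
\[
\E\, e^{\psi(\lambda_\ell\bU_\ell)}\le1-\frac{\lambda_\ell}5+\frac{300\lambda_\ell^2}{\gamma_\ell^2}=1-\frac{\lambda_\ell}{10}.
\]
The function $e^\psi$ is bounded and Lipschitz, so replacing $\bU_\ell$ by $\hat\bU_\ell$ changes the left side by $o(1)$. As $\lambda_\ell\ge C_\cT^2/12000$, we get $\E\,e^{\psi(\lambda_\ell\hat\bU_\ell)}\le e^{-\lambda_\ell/20}$ for $n$ large.

Since $\psi$ is odd, a misjudged pair has $\sum_{\ell\in L}\psi(\lambda_\ell\hat\bU_\ell)\ge0$. By Markov's inequality, independence and \eqref{eq:views}, this has probability at most $\prod_{\ell\in L}e^{-\lambda_\ell/20}\le\delta$.
\end{proof}

\paragraph{Rounding}
The next lemma uses no independence between the tests of different pairs.

\begin{lemma}[Error of the clustering]\label{lem:round}
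If each pair is misjudged with probability at most $\delta$, then $\E[1-R(\hat\bz,z)]\le2\min\{k,n\}\,\delta$.
\end{lemma}

\begin{proof}
Call the first vertex of a nonempty community, in the random order, its \emph{head}. Call a vertex \emph{good} if its leader is the head of its community, and let $\mathbf B$ be the number of vertices that are not good.

Consider a vertex $i$ in a community of size $m$, whose head is at position $\mathbf h$. If none of the pairs formed by $i$ and the first $\mathbf h$ vertices is misjudged, then $i$ is good. The order is independent of the tests, so $i$ fails to be good with probability at most $\delta\,\E\mathbf h=\delta\frac{n+1}{m+1}\le\delta n/m$. Each nonempty community thus contributes at most $\delta n$ to $\E\mathbf B$, and $\E\mathbf B\le\min\{k,n\}\,\delta n$.

The good vertices lie in at most $k$ groups, so the $k$ largest groups miss at most $\mathbf B$ vertices. Hence at least $n-2\mathbf B$ vertices are good and lie in one of the $k$ largest groups. Two such vertices receive the same label exactly when they belong to the same community. Therefore $R(\hat\bz,z)\ge1-2\mathbf B/n$.
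\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\delta=\eta^3$, and the assumption on $t$ gives $\eta\le k^{-2}\le\min\{\frac1{2k},\frac14\}$. By Lemmas~\ref{lem:test} and~\ref{lem:round}, $\E[1-R(\hat\bz,z)]\le2k\eta^3\le\eta^2$. By Markov's inequality, with probability at least $1-\eta$ we have $R(\hat\bz,z)\ge1-\eta\ge\frac34\ge\frac1k+\frac14$.
\end{proof}

\begin{remark}[Small $n$]\label{rem:small}
If $n<n_0=n_0(C_\cT)$, use all the views and take $\hat\bW=\bW=1-\bY_{ij}$. This has mean $\ind{x_i\ne x_j}$, and second moment at most $1+n^2\le(17n_0)^2$ by \eqref{eq:row}. The proof of Lemma~\ref{lem:test} then applies with $1/n_0$ in place of each $\gamma_\ell$ and with no $o(1)$ terms. So Theorem~\ref{thm:main} holds for every $n$ if $C_\cT$ is replaced by $\min\{C_\cT,1/n_0\}$, which still depends only on $\cT$.
\end{remark}

\paragraph{Exact recovery}
If $t\ge6\ln n/(c\,C_\cT^2)$, then $\delta\le n^{-6}$. Since $R<1$ implies $1-R\ge1/n$, Lemma~\ref{lem:round} and Markov's inequality give $\bbP(R<1)\le2n^2\delta\le2n^{-4}$. This proves Corollary~\ref{cor:exact}.

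\section{Conclusions and future directions}\label{sec:conc}

Once the adjacency matrix is centered at $q$, the imbalance of a view is harmless, and the threshold enters the proof only through \eqref{eq:row}. We leave two questions.

\paragraph{On the running time}
The exponent in our running time grows as $C_\cT$ tends to zero. Can non-backtracking walks replace color coding without making the proof much longer?

\paragraph{Views below the threshold}
Our statistic never leaves a single view. Walks that move between views might extract information from views that are useless on their own. This bears on the question of the exact phase transition, posed by \citet{CDLN24}.

\appendix

\section{Deferred proofs}\label{sec:deferred}

\begin{proof}[Proof of Fact~\ref{fact:color}]
Draw $M=\lceil e^r\rceil$ independent uniform colorings $[n]\to[r]$, independently of $\bG$. A walk is \emph{colorful} under a coloring if its $r$ inner vertices get distinct colors, which has probability $\kappa=r!/r^r\ge e^{-r}$. Let $\bm\omega_P$ be the number of colorings under which $P$ is colorful, divided by $M\kappa$, and set
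\[
\tilde\bS_{ab}=N^{-r}\sum_{ab\text{-walks }P}\bm\omega_P\bY_P .
\]
Since $\E\bm\omega_P=1$, the mean is unchanged. Also $\E\bm\omega_P^2\le1+1/(M\kappa)\le2$, so $\E[\bm\omega_P\bm\omega_Q]\le2$ for all walks $P,Q$. Each $\E[\bY_P\bY_Q]$ is a product of factors $\E\bY_e\ge0$ and $\E\bY_e^2\ge0$, and so is nonnegative. Comparing term by term gives $\E\tilde\bS_{ab}^2\le2\,\E\bS_{ab}^2$.

For one coloring $\chi$, the sum of $\bY_P$ over the colorful $ab$-walks is $\sum_v\mathbf D([r],v)\bY_{vb}$. Here, for $v\notin\{i,j\}$ and $\chi(v)\in I\subseteq[r]$, the quantity $\mathbf D(I,v)$ sums the edge products of the partial walks from $a$ to $v$ whose inner vertices, including $v$, use each color of $I$ once and no other color. It satisfies $\mathbf D(\{\chi(v)\},v)=\bY_{av}$ and, for $|I|\ge2$,
\[
\mathbf D(I,v)=\sum_{u\notin\{i,j\}:\ \chi(u)\in I\setminus\{\chi(v)\}}\mathbf D(I\setminus\{\chi(v)\},u)\,\bY_{uv}.
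\]
So $N^r\tilde\bS_{ab}$ can be computed with $O(M2^rn^2)=n^{O(1/\gamma)}$ operations.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:size}]
Let $\mathbf H=\sum_{u<v}\bY_{uv}-\frac{n^2}4+\frac n2$, which is determined by the number of edges, and set $\hN=\frac n2+\sqrt{|\mathbf H|}$. Then
\[
\E\mathbf H=\binom N2+\binom{n-N}2-\frac{n^2}4+\frac n2=\Big(N-\frac n2\Big)^2,
\]
and $\operatorname{Var}\mathbf H\le n^3$ by \eqref{eq:row}. By Chebyshev's inequality, $|\mathbf H-\E\mathbf H|\le n^{8/5}$ with probability at least $1-n^{-1/5}$. In that case $|\hN-N|\le|\mathbf H-\E\mathbf H|^{1/2}\le n^{4/5}$, so $|\hN/N-1|\le2n^{-1/5}$. Since $r=O(\ln n/\gamma_0)$, it follows that $(N/\hN)^r=1\pm o(1)$.
\end{proof}

\end{document}
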